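# PREFERENCE-BASED LINEAR–QUADRATIC CONTROL ON UNBOUNDED STATE SPACES: SHARP TRADE-OFFS AMONG REGRET, LABELS AND STABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Analyses of preference-based control treat large states as a hazard. We show that they are also a source of information, and we determine what suppressing them costs. The setting is a controllable linear–quadratic system of fixed dimension, with Gaussian noise and a known stabilizing gain. Costs are observed only through Bradley–Terry comparisons of non-overlapping segments of one trajectory of length $T$, under a budget of $m\gtrsim\log^3T$ comparisons. Suppose that the $p$-th moments of states and actions must stay bounded, where $p\ge6$. With a known plant and one supervisor, the minimax regret has order
$$T^{(p-4)/(2p-6)}+(T/m)^{1-4/p}.$$
If several supervisors disagree, the second term becomes $T/m$. If the plant is unknown, the first becomes $\sqrt T$. The bounds match up to constants, and the lower bounds hold near every nondegenerate instance. In particular, with a known plant and bounded sixth moments, $O(\log^3T)$ comparisons from one supervisor give regret $O(T^{1/3})$. No algorithm does better, a bound on any higher moment makes this rate unattainable, and two disagreeing supervisors need order $T^{2/3}$ comparisons to reach it.

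## 1 INTRODUCTION

### 1.1 Motivation

Anonymous (2027) studies cooperative agents that learn private utilities from comparisons of their shared trajectory. The state space is unbounded, so learning errors can drive the state outward. The proposed method, PARC, prevents this by mixing in a safe policy, following Jiang et al. (2026). Its identification proof draws information only from comparisons of bounded size, and its guarantees are asymptotic.

This leaves three questions open, even in that paper's linear–quadratic (LQ) testbed. How fast can preferences lead to an optimal controller? How much does the stability requirement slow this down? Is learning for a team harder than learning for one supervisor?

The answers depend on the large comparisons. Two segments of amplitude $X$ cost about $X^2$. If they are arranged to be nearly tied, their label has Fisher information of order $X^4$ about the supervisor's trade-offs. Larger excursions therefore buy more information per unit of cost, and a moment bound limits how many are allowed. However, no comparison reveals more than a constant amount about the overall scale of a utility. One supervisor's optimal controller does not depend on that scale, but a team average does.

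### 1.2 Related Work

Regret bounds for preference-based reinforcement learning typically assume bounded features or rewards and have order $\sqrt T$ (Saha et al., 2023). Sekhari et al. (2023) and Wu & Sun (2024) study regret–query trade-offs in bounded models, where polynomial gains in worst-case regret need polynomially many queries. Wang et al. (2025) apply comparison-based stochastic optimization to an LQ example. We know of no earlier minimax rate for LQ control from preferences.

With known costs and an unknown plant, certainty equivalence attains the optimal $\sqrt T$ rate (Mania et al., 2019; Simchowitz & Foster, 2020). Our $\sqrt T$ lower bound is the argument of Simchowitz and Foster, and our cost perturbation is modeled on their plant perturbation. Cassel & Koren (2020) obtain $\widetilde O(\sqrt T)$ regret from numerical bandit feedback on adversarial costs. Our fallback to a stabilizing gain follows Cassel et al. (2020).

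Several ingredients have static precedents. Shamir (2013) observes that distant numerical queries to a quadratic are almost noiseless. In logistic regression, a strong signal makes the direction easier to estimate, while the norm behaves differently (Hsu & Mazumdar, 2024; Kuchelmeister & van de Geer, 2024). Querying near the estimated point of indifference underlies noisy bisection and active learning (Karp & Kleinberg, 2007; Balcan et al., 2007). We take our repetition schedule from phase estimation (Kimmel et al., 2015) and use the metric median described by Hsu & Sabato (2016). Aiyer & Shao (2026) study a different cost of heterogeneity, namely the need for repeated comparisons.

### 1.3 Our Contributions

**Setting.** We treat regret, comparisons and moment stability as three resources on a single trajectory without resets. The model is narrower than PARC's. In return, the guarantees hold in finite time and refer to the globally optimal controller.

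**Algorithm.** Balanced-Excursion Adaptive Control (BEAC) makes a few large excursions at a random time in each epoch. An agent uses its own actuator to tie the two compared segments under its current estimate.

**Guarantees.** A utility can be learned up to scale with accuracy $\epsilon$ from $O(\log^2(1/\epsilon))$ comparisons and energy $O(1/\epsilon)$ (Theorem 1). BEAC attains the rates in the abstract (Theorem 2), and these are optimal near nondegenerate instances (Theorem 3). Appendix D gives the corresponding rates when label noise grows with the size of the segments.

**Scope.** Constants depend on the dimensions and the number of agents. Identification tolerates adversarial disturbances with bounded conditional fourth moments. The regret bounds assume Gaussian disturbances, and they cover Byzantine messages through an additive bias term (Corollary 1).

## 2 PROBLEM FORMULATION

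### 2.1 System Model and Private Preferences

The state $s_t\in\mathbb R^d$ and joint action $a_t\in\mathbb R^{d_a}$ obey
$$s_{t+1}=As_t+Ba_t+w_t,\qquad s_0=0,\qquad w_t\overset{\text{iid}}{\sim}\mathcal N(0,I).\tag{1}$$
Write $z_t=(s_t,a_t)$ and $\Theta=[A\ B]$. Agent $i\in\{1,\dots,n\}$ has a supervisor with latent cost $z^\top C_iz$, where $C_i=\operatorname{diag}(Q_i,R_i)$. Matrix norms and inner products are Frobenius.

Fix a segment length $h\ge1$. A *comparison* selects two disjoint intervals $S,S'$ of $h$ observed steps each. Every supervisor returns a conditionally independent label, with $Y_i=1$ when the second segment is preferred:
$$D=\sum_{t\in S}z_tz_t^\top-\sum_{t\in S'}z_tz_t^\top,\qquad \mathbb P(Y_i=1\mid\text{history})=\sigma(\langle D,C_i\rangle),\tag{2}$$
where $\sigma(y)=1/(1+e^{-y})$. As in PARC, no time step enters two comparisons. At most $m\ge1$ comparisons are allowed.

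### 2.2 Cooperative Objective, Stability, and Information Structure

The team cost is $\bar C=\frac1n\sum_iC_i=\operatorname{diag}(\bar Q,\bar R)$. Let $J^\star$ be its optimal long-run average, and define
$$\operatorname{Reg}_T=\mathbb E\sum_{t<T}z_t^\top\bar Cz_t-TJ^\star.$$
An algorithm is *$(p,\Lambda)$-stable* if $\mathbb E\|z_t\|^p\le\Lambda$ for every $t<T$ and every instance under consideration. Expectations include the algorithm's randomness.

Agents observe the trajectory and share random draws. Our algorithm keeps labels private and averages cost estimates $O(\log T)$ times. The lower bounds apply even to a central learner that sees all labels.

## 3 BEAC: BALANCED-EXCURSION ADAPTIVE CONTROL

Agent $i$ controls an action coordinate, with index $j_i$ in $z$. Split its cost into an *intensity* $\lambda_i=(C_i)_{j_ij_i}$ and a *shape* $M_i=C_i/\lambda_i$. Shapes are learned from excursions and intensities from ordinary operation. Let $K_0$ be a known stabilizing gain.

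### 3.1 Balanced Excursions and Local Learning

A *block at level $x\ge1$*, started in state $s$, has amplitude $b=b_0x+\|s\|$. It plays $a_t=K_0s_t+bu_t$ in five parts:

1. For $g$ steps, $u_t=0$.
2. For $d+h$ steps, the $u_t$ are independent and uniform on $[-1,1]^{d_a}$. The last $h$ steps form $S$.
3. For $g$ steps, $u_t=0$.
4. The next $h$ steps form $S'$. Here $u_t=0$, except that agent $i$ sets its coordinate to $\nu$ in the last step.
5. For $g$ steps, $u_t=0$.

Given an estimate $\hat M$, agent $i$ takes the smallest $\nu\in[0,\bar\nu]$ that solves the quadratic equation $\langle D,\hat M\rangle=0$. It requests a label and forms
$$\xi=(\tfrac12-Y_i)\,D/b^2.\tag{3}$$
If there is no such root, it sets $\nu=0$ and $\xi=0$. Lemma 2 fixes the constants $g,b_0,\bar\nu$.

The routine $\mathrm{Search}(\epsilon,X)$ of Appendix A.2 takes projected steps along $-\xi$. Each stage halves the error and doubles $x^2$, until $x$ reaches the cap $X$.

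### 3.2 Policy Execution and Aggregation

Let $\mathcal R$ be a regret target. For the epoch $[\tau,2\tau)$, with $\tau$ a power of two, put
$$\mathcal R_\tau=\mathcal R\,(\tau/T)^{1/4},\qquad \epsilon_\tau^2=\mathcal R_\tau/\tau,\qquad X_\tau=\min\{\epsilon_\tau^{-1/2},\ \mathcal R_\tau^{1/(p-4)}\}.\tag{4}$$
The epoch is *active* if $\epsilon_\tau\le\epsilon_0$, a small constant. Until the first active epoch, agents play $K_0$. Initially $\hat K=K_0$.

To *exploit* from time $t_0$ means to play $\hat Ks_t$ until
$$\|s_t\|>\Gamma\rho^{t-t_0}\|s_{t_0}\|+\log\tau,$$
and $K_0s_t$ for the rest of that phase. Appendix A.1 defines $\Gamma$ and $\rho$. An active epoch has four steps.

1. Exploit until a shared, uniformly random time $U\in[\tau,5\tau/4)$.
2. Each agent in turn runs $\mathrm{Search}(\epsilon_\tau,X_\tau)$ and obtains $\hat M_i$. If the plant is unknown, estimate it as in Appendix A.3.
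3. Exploit until time $2\tau$. If $n\ge2$, compare $\lceil\epsilon_\tau^{-2}\rceil$ consecutive pairs of segments from time $7\tau/4$ on, and fit $\hat\lambda_i$ as in Appendix A.3. If $n=1$, set $\hat\lambda_1=1$.
4. Project $\frac1n\sum_i\hat\lambda_i\hat M_i$ onto a fixed set $\mathcal C$ of positive definite costs, giving $\hat C$. The next epoch uses the optimal gain $\hat K$ for $\hat C$ and the estimated plant.

## 4 REGRET AND STABILITY GUARANTEES

### 4.1 Assumptions

**Assumption 1 (Plant and safe gain).** $\Theta$ belongs to a known compact set $\mathcal P$ of controllable pairs. The matrix $A+BK_0$ has spectral radius below one throughout $\mathcal P$. The plant is *known* if $\mathcal P$ is a singleton.

**Assumption 2 (Costs).** For a known $\mu\in(0,1)$ and all $i$,
$$C_i\succeq0,\quad\|C_i\|\le1/\mu,\quad\operatorname{tr}Q_i\ge\mu,\quad\lambda_i\ge\mu,\quad\bar C\succeq\mu I.$$

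This allows each supervisor to care only about its own agent's state and action, as in PARC's LQ experiments. The symbol $\lesssim$ hides constants that depend on $\mathcal P,K_0,\mu,n,h,p$ and the dimensions, but never on $T,m,\epsilon$ or $X$.

### 4.2 Main Results

**Theorem 1 (Shape identification).** *Let Assumptions 1–2 hold. Allow $w_t$ to be any adapted disturbance whose conditional fourth moment is at most a known constant. For $\epsilon\in(0,\frac12]$ and $1\le X\le\epsilon^{-1/2}$, the output of $\mathrm{Search}(\epsilon,X)$ satisfies $\mathbb E\|\hat M_i-M_i\|^2\lesssim\epsilon^2$, and*
$$\#\{\text{comparisons}\}\lesssim\log^2(1/\epsilon)+\epsilon^{-2}X^{-4},\qquad \mathbb E\sum_t\|z_t\|^2\lesssim\epsilon^{-2}X^{-2}.$$

The choice $X=\epsilon^{-1/2}$ gives the rates in Section 1.3. The disturbance may include a bounded adversarial input to the state, which need not converge or be Markov.

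For $p\ge6$, put $\alpha=\frac{p-4}{2p-6}\in[\frac13,\frac12)$ and define $\mathcal R^\star$ by the following table.

| $\mathcal R^\star$ | $n=1$ | $n\ge2$ |
|---|---|---|
| Known plant | $T^\alpha+(T/m)^{1-4/p}$ | $T^\alpha+T/m$ |
| Unknown plant | $\sqrt T+(T/m)^{1-4/p}$ | $\sqrt T+T/m$ |

**Theorem 2 (Achievable regret).** *Let Assumptions 1–2 hold and fix $p\ge6$. There are constants $c_0,\Lambda$ with the following property. For $T\ge2$ and $m\ge c_0\log^3T$, BEAC with $\mathcal R=c_0\mathcal R^\star$ uses at most $m$ comparisons, is $(p,\Lambda)$-stable, and has $\operatorname{Reg}_T\lesssim\mathcal R^\star$.*

Call an instance *nondegenerate* if the inequalities of Assumption 2 are strict and its optimal gain $K$ is nonzero. The second condition holds whenever $A$ is invertible.

**Theorem 3 (Local lower bounds).** *Fix a nondegenerate instance. Let $\mathcal U$ consist of the instances with the same plant and with costs in a given neighborhood of its costs. There are $c>0$ and $T_0$ such that, for $T\ge T_0$, every algorithm using at most $m$ comparisons satisfies the following.*

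*(a) $\sup_{\mathcal U}\operatorname{Reg}_T\ge cT^{1/3}$.*

*(b) If it is $(p,\Lambda)$-stable with $p\ge6$, then $\sup_{\mathcal U}\operatorname{Reg}_T\ge c\,[T^\alpha+(T/m)^{1-4/p}]$. Here $c$ also depends on $p$ and $\Lambda$.*

*(c) If $K$ is not optimal for $C_1$ alone, then $\sup_{\mathcal U}\operatorname{Reg}_T\ge cT/m$.*

*(d) If instead the costs are fixed and the plant ranges over a neighborhood, the worst-case regret is at least $c\sqrt T$.*

Thus, for every sufficiently large fixed $\Lambda$ and $m\ge c_0\log^3T$, each table entry is the minimax rate on any class that contains the corresponding neighborhoods. Three consequences follow.

**A threshold at the sixth moment.** With a known plant, bounded sixth moments leave the optimal rate $T^{1/3}$ unchanged. Every higher moment has a polynomial cost, and the exponent tends to $1/2$. With quadratic features, PARC's moment conditions correspond to $p>16$, where the regret is at least of order $T^{6/13}$.

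**A threshold at the eighth moment.** Suppose the plant is unknown and $n=1$. For $p\le8$, $O(\log^3T)$ comparisons give the $\sqrt T$ rate that is optimal even when the cost is known. For $p>8$, this rate requires order $T^{(p-8)/(2p-8)}$ comparisons.

**Disagreement is expensive.** Disagreeing supervisors need order $T^{2/3}$ comparisons for regret $T^{1/3}$, and order $\sqrt T$ for regret $\sqrt T$. The intensities alone cause this. If the team minimizes the mean of the shapes, the proof of Theorem 2 with all $\hat\lambda_i=1$ gives the first column for every $n$.

**Corollary 1 (Corrupted aggregation).** *In Theorem 2, replace the average in step 4 by a common matrix within distance $\mathfrak D$ of it, chosen by an adapted adversary. The comparison and stability bounds are unchanged, and $\operatorname{Reg}_T\lesssim\mathcal R^\star+T\mathfrak D^2$.*

For example, suppose a known undirected $(2H+1)$-connected network has $N>3H$ nodes. At most $H$ are Byzantine and have no actuators, and the others are the $n$ agents. If a full exchange fits between two time steps, the agents can agree on every node's report, with honest reports intact (Dolev, 1982). Clipping reports to norm $\mu^{-3}$ and averaging gives $\mathfrak D\le2\mu^{-3}H/N$.

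## 5 CONCLUSION

In preference-based LQ control, stability limits the information available about a supervisor's trade-offs. The label budget limits the information about their intensity. These two constraints, together with plant uncertainty, determine the minimax regret. Optimal dependence on dimension, regret under physical attacks, and nonlinear dynamics remain open.

## GUIDE TO THE APPENDICES

| Result | Proof | Supporting estimates |
|---|---|---|
| Theorem 1 | B.1 | Lemmas 1–3 |
| Theorem 2, Corollary 1 | B.2 | Lemmas 2–4 |
| Theorem 3 | B.3 | Lemmas 5–6 |

We write $\|Z\|_q=(\mathbb E\|Z\|^q)^{1/q}$.

## A ALGORITHM DETAILS

### A.1 Parameter Sets and Riccati Facts

Let $\mathcal K_i$ be the set of block-diagonal $M\succeq0$ with $M_{j_ij_i}=1$, $\|M\|\le\mu^{-2}$, and state block of trace at least $\mu^2$. Let $\mathcal C$ be the set of block-diagonal $C\succeq\mu^2I$ with $\|C\|\le\mu^{-2}$. Both sets are compact and convex. We have $M_i\in\mathcal K_i$, and both $\bar C$ and $\frac1n\sum_iM_i$ lie in $\mathcal C$.

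We use the following standard facts (Lancaster & Rodman, 1995). For a controllable plant and a positive definite cost, the Riccati equation has a unique stabilizing solution $P$. Both $P$ and the optimal gain $K^\star(\Theta,C)$ are smooth in $(\Theta,C)$, and rescaling $C$ does not change the gain.

For the team cost, put $v_t=a_t-K^\star s_t$ and $\Psi=\bar R+B^\top PB$. Summing the Bellman equation gives, whenever second moments are finite,
$$\operatorname{Reg}_t=\mathbb E\sum_{k<t}v_k^\top\Psi v_k-\mathbb E\,s_t^\top Ps_t.\tag{5}$$

By compactness, $K^\star$ is bounded and Lipschitz on $\mathcal P\times\mathcal C$. There are also $\Gamma\ge1$, $\rho\in(0,1)$ and $\delta_0>0$ such that $\|(A+BK')^t\|\le\Gamma\rho^t$ for every *good* gain $K'$. A gain is good if it equals $K_0$, or equals $K^\star(\hat\Theta,\hat C)$ with $(\hat\Theta,\hat C)\in\mathcal P\times\mathcal C$ and $\|\hat\Theta-\Theta\|\le\delta_0$.

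### A.2 Staged Search

Let an unknown $\theta$ lie in a compact convex set $\mathcal K$ of diameter at most $r_0$. An *oracle* takes a point $\hat\theta\in\mathcal K$ and a level $x\in[1,X]$. It returns $\xi$ such that, given the past and with $e=\hat\theta-\theta$,
$$\mathbb E\|\xi\|^2\le c_1,\qquad \mathbb E\langle\xi,e\rangle\ge c_2\min\{x^2\|e\|^2,\|e\|\}.\tag{6}$$
Put $c_3=c_2/\max\{1,4r_0\}$ and $L=\lceil\log_2(1/\epsilon)\rceil$. For $\ell=1,\dots,L$, set
$$r_\ell=r_02^{-\ell},\qquad x_\ell^2=\min\{2^\ell,X^2\},\qquad k_\ell=\Big\lceil\frac{2304\,c_1}{c_3^2\,x_\ell^4\,r_\ell^2}\Big\rceil.$$

$\mathrm{Search}(\epsilon,X)$ starts from any $\theta_0\in\mathcal K$. Stage $\ell$ performs $L-\ell+1$ runs, each started at $\theta_{\ell-1}$. A run makes $k_\ell$ calls at level $x_\ell$. After call $k$, it subtracts $\xi/(c_3x_\ell^2(k+1))$ and projects onto
$$\mathcal K\cap\{\theta':\|\theta'-\theta_{\ell-1}\|\le r_{\ell-1}\}.$$
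For each run's output, consider the smallest ball centered there that contains more than half of the outputs. The output with the smallest such ball is $\theta_\ell$. The routine returns $\theta_L$.

### A.3 Plant and Intensity Estimates

For the plant, run a block with $\nu=0$ and no comparison, and return
$$\xi=b^{-2}\sum_{t\in S}(\hat\Theta z_t-s_{t+1})z_t^\top.\tag{7}$$
Use this oracle in $\mathrm{Search}(\tau^{-1/4},1)$ on a ball containing $\mathcal P$. Then move to a nearest point of $\mathcal P$, which at most doubles the error.

For the intensity, let $D_k$ and $Y_{i,k}$ come from the comparisons in step 3, and put $y_k=\langle D_k,\hat M_i\rangle$. Let $\hat\lambda_i$ minimize
$$\mathcal L(\lambda)=\sum_k\mathbf 1\{\|D_k\|\le B_D\}\big[\log(1+e^{\lambda y_k})-Y_{i,k}\lambda y_k\big]$$
over $[\mu,1/\mu]$. Lemma 4 fixes the constant $B_D$.

## B PROOFS OF THE THREE MAIN RESULTS

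### B.1 Shape Identification

*Proof of Theorem 1.* By Lemma 2, (3) is an oracle on $\mathcal K_i$. Lemma 3 gives the accuracy and the number of comparisons.

It remains to bound the trajectory. Suppose consecutive blocks start at a time $U$ with $\|s_U\|_q\lesssim1$. Let $x_{(k)}$ be the level in force at time $U+k$, and set it to zero after the last block. Iterating (11) gives, for some $\rho_1\in[\rho,1)$ and throughout the blocks,
$$\|z_{U+k}\|_q\lesssim1+f_k,\qquad f_k=\sum_{k'\le k}\rho_1^{k-k'}x_{(k')},\qquad \sum_kf_k^q\lesssim\sum_kx_{(k)}^q.\tag{8}$$
The last bound is Young's convolution inequality. Blocks have constant length and levels at least one. Taking $q=2$ and applying Lemma 3 proves the energy bound. ∎

### B.2 Achievable Regret

*Proof of Theorem 2.* For the analysis, complete the last epoch. Take $c_0\ge1$; no hidden constant below depends on it. For $\tau\le T$, (4) gives $\mathcal R_\tau\ge\tau^\alpha\ge\tau^{1/3}$. If the plant is unknown, it gives $\mathcal R_\tau\ge\sqrt\tau$. Hence
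$$\epsilon_\tau^{-2}X_\tau^{p-4}\le\tau,\qquad X_\tau^2\le\epsilon_\tau^{-2}X_\tau^{-2}=\max\big\{\epsilon_\tau^{-1},\ \tau\mathcal R_\tau^{-1-2/(p-4)}\big\}\le\mathcal R_\tau.\tag{9}$$
The last step uses $\mathcal R_\tau^3\ge\tau$ and $2+2/(p-4)=1/\alpha$.

Step 2 and the comparisons in step 3 each take $O(\tau^{2/3})$ steps. An active epoch has $\tau\ge\epsilon_0^{-3}$. For small $\epsilon_0$, each therefore fits within $\tau/4$ steps.

*Comparisons.* By Lemma 3, an active epoch uses at most a constant times
$$\log^2T+\tau\mathcal R_\tau^{-p/(p-4)}+\mathbf 1_{\{n\ge2\}}\,\tau/\mathcal R_\tau$$
comparisons. Since $p/(p-4)\le3$, the last two terms grow geometrically over the epochs. The total is at most a constant times
$$\log^3T+T\mathcal R^{-p/(p-4)}+\mathbf 1_{\{n\ge2\}}T/\mathcal R\le3m/c_0.$$
It is at most $m$ when $c_0$ is large.

*Exploitation.* Let $\mathcal B$ be the event that the epoch's gain $\hat K$ is not good. It is determined before the epoch starts. It is empty for a known plant, and otherwise Lemmas 2–3 give $\mathbb P(\mathcal B)\lesssim\tau^{-3/4}$. During an exploitation phase started at $t_0$, including its terminal state,
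$$\|s_t\|\lesssim\rho^{t-t_0}\|s_{t_0}\|+W_t+\mathbf 1_{\mathcal B}\log\tau,\qquad W_t=\sum_{k=t_0}^{t-1}\rho^{t-1-k}\|w_k\|.\tag{10}$$
Off $\mathcal B$, this holds because the phase consists of at most two stretches with good gains. On $\mathcal B$, the threshold bounds the state before the fallback. One further step has a bounded gain, and then $K_0$ takes over.

*Stability.* The second exploitation phase lasts at least $\tau/2$ steps. By (10) and (11),
$$\|s_{2\tau}\|_p\lesssim1+\rho^{\tau/2}(\|s_\tau\|_p+X_\tau).$$
Since $X_\tau\le\tau$, a small $\epsilon_0$ gives $\|s_\tau\|_p\lesssim1$ at all epoch boundaries.

Condition on $U$. Equation (10) gives $\|s_t\|_p\lesssim1$ up to time $U$, and it extends (8) to the end of the epoch. Lemma 3 and (9) give $\sum_kf_k^p\lesssim\tau$. Averaging over the $\tau/4$ possible values of $U$ yields
$$\mathbb E\|z_t\|^p\lesssim1+\frac4\tau\sum_kf_k^p\lesssim1.$$
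Before the first active epoch, the same bound holds because the gain is $K_0$.

*Regret.* By (5), it suffices to show that each epoch has $\mathbb E\sum_t\|v_t\|^2\lesssim\mathcal R_\tau$, since $\sum_\tau\mathcal R_\tau\lesssim\mathcal R$. Inactive epochs and the first active epoch have $\tau\lesssim\mathcal R_\tau$, so stability covers them.

Consider a later epoch. Step 2 contributes $O(\mathcal R_\tau)$ by (8), (9) and Lemma 3. This includes $O(\sqrt\tau)$ for an unknown plant. Lemmas 3–4, applied to the preceding epoch, and the Lipschitz property of $K^\star$ give
$$\mathbb E\|\hat K-K^\star\|^2\lesssim\epsilon_\tau^2.$$
For $n=1$, this uses the fact that $M_1$ and $C_1$ have the same optimal gain.

Let $\mathcal W$ be the event that some disturbance in the epoch has norm above $(1-\rho)\log\tau/\Gamma$. Gaussian tails give $\mathbb P(\mathcal W)\lesssim\tau^{-2}$. Off $\mathcal B\cup\mathcal W$, the fallback never occurs. Conditionally on $U$, (10) therefore gives
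$$\mathbb E\|v_t\|^2\lesssim\mathbb E\big[(\|\hat K-K^\star\|^2+\mathbf 1_{\mathcal B}+\mathbf 1_{\mathcal W})W_t^2\big]+\rho^{2(t-t_0)}\mathbb E\|s_{t_0}\|^2+\mathbb P(\mathcal B)\log^2\tau.$$
Here $W_t$ is independent of $(\hat K,\mathcal B)$, and $\mathbb E\|s_{t_0}\|^2\lesssim X_\tau^2$. Cauchy–Schwarz gives $\mathbb E[\mathbf 1_{\mathcal W}W_t^2]\lesssim1/\tau$. The two exploitation phases thus contribute at most a constant times
$$\tau\epsilon_\tau^2+X_\tau^2+\tau^{1/4}\log^2\tau\lesssim\mathcal R_\tau.\qquad∎$$

*Proof of Corollary 1.* The stability argument uses only $\hat C\in\mathcal C$, and the comparison schedule is unchanged. In the regret argument, the gain error becomes $\mathbb E\|\hat K-K^\star\|^2\lesssim\epsilon_\tau^2+\mathfrak D^2$. ∎

### B.3 Local Lower Bounds

*Proof of Theorem 3.* Shrink the neighborhood to a compact one. On each instance let $V=\sum_{t<T-1}\|v_t\|^2$, using that instance's optimal gain. Put $\bar V=1+\sup\mathbb EV$. By Lemma 5, it suffices to prove the stated bounds for $\bar V$. The additive constant in that lemma is absorbed because (a) and (d) make $\bar V$ diverge.

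For a stabilizing gain $K'$, let $P_{K'}$ solve
$$P_{K'}=\bar Q+K'^\top\bar RK'+(A+BK')^\top P_{K'}(A+BK'),$$
and set $F(K')=\bar RK'+B^\top P_{K'}(A+BK')$. The map $F$ is smooth in the gain and the instance, and linear in the cost. It vanishes exactly at the optimal gain, since $F(K')=0$ makes $P_{K'}$ the stabilizing Riccati solution.

Consider a small perturbation with map $F_\epsilon$ and optimal gain $K_\epsilon$. Then
$$\|F_\epsilon(K)\|=\|F_\epsilon(K)-F_\epsilon(K_\epsilon)\|\lesssim\|K-K_\epsilon\|.$$
Each family below has $\|F_\epsilon(K)\|\gtrsim\epsilon$, so Lemma 6 applies. All probabilities below refer to the unperturbed instance.

*Shape perturbation.* Add $\epsilon E$ to $C_1$, where $E=\operatorname{diag}(-K^\top K,I)$. This leaves $P_K$ unchanged, so $F_\epsilon(K)=\epsilon K/n$. Also $z_t^\top Ez_t=v_t^\top(a_t+Ks_t)$.

Bernoulli laws with logits $y,y'$ have divergence at most $(y-y')^2/8$. Let $\mathcal T$ be the set of compared times, so that $|\mathcal T|\le2hm$. No time is used twice, and Cauchy–Schwarz gives
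$$\mathcal I\lesssim\sum_{t\in\mathcal T}\|v_t\|^2\|z_t\|^2.$$

(a) The recursion $s_{t+1}=(A+BK)s_t+Bv_t+w_t$ gives $\max_{t<T-1}\|z_t\|^2\lesssim V+\max_t\|w_t\|^2$. With probability at least $3/4$, therefore, $\mathcal I\lesssim\bar V(\bar V+\log T)$. Lemma 6 gives $\bar V^2(\bar V+\log T)\gtrsim T$, so $\bar V\gtrsim T^{1/3}$.

(b) With probability at least $3/4$, we have $V\le8\bar V$ and $\sum_t\|z_t\|^p\le8\Lambda T$. Split the sum according to whether $\|z_t\|\le y$, and use $\|v_t\|\lesssim\|z_t\|$ on the large terms:
$$\mathcal I\lesssim y^2\bar V+y^{4-p}T.$$
Choose $y^{p-2}=T/\bar V$. Lemma 6 gives $\bar V^2(T/\bar V)^{2/(p-2)}\gtrsim T$, which is $\bar V\gtrsim T^\alpha$.

On the same event, Hölder's inequality gives
$$\mathcal I\lesssim\sum_{t\in\mathcal T}\|z_t\|^4\lesssim m^{1-4/p}T^{4/p}.$$
A second use of Lemma 6 gives $\bar V\gtrsim(T/m)^{1-4/p}$.

*Intensity perturbation.* (c) Replace $C_1$ by $(1+\epsilon)C_1$. Then $F_\epsilon(K)=\epsilon F^{(1)}(K)/n$, where $F^{(1)}$ is computed from $C_1$ alone. This is nonzero by hypothesis. A label with logit $y$ now has logit $(1+\epsilon)y$. Taylor's theorem bounds its divergence by
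$$\tfrac12\epsilon^2y^2\sigma'(y)\le\tfrac12\epsilon^2y^2e^{-|y|}\le\epsilon^2.$$
Thus $\mathcal I\le m$, and $\bar V\gtrsim T/m$.

*Plant perturbation.* (d) Take $A_\epsilon=A-\epsilon BK$ and $B_\epsilon=(1+\epsilon)B$. The closed loop under $K$ is unchanged, so $F_\epsilon(K)=-\epsilon\bar RK$. Each transition has divergence $\epsilon^2\|Bv_t\|^2/2$, and labels contribute nothing. Hence $\mathcal I\lesssim\bar V$ with probability at least $3/4$, and $\bar V^2\gtrsim T$. ∎

## C SUPPORTING DERIVATIONS

### C.1 Information in a Balanced Block

Apply the inputs of part 2 from the zero state, with $b=1$ and no disturbance. Let $\zeta_t$ be the resulting state–action pairs, and put $G^0=\sum_{t\in S}\zeta_t\zeta_t^\top$.

**Lemma 1 (Excitation).** *There is $\kappa\in(0,1]$ such that $\mathbb P(|\langle G^0,E\rangle|>2\kappa\|E\|)\ge7/8$ for every $\Theta\in\mathcal P$ and every symmetric $E\ne0$.*

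*Proof.* The quantity $\langle G^0,E\rangle$ is a polynomial in the inputs. Suppose it vanishes identically. By controllability, $\sum z_t^\top Ez_t=0$ on every noiseless trajectory of length $h$.

Start from any $z_0$ and continue with $K_0$. Subtracting consecutive windows shows that $z_t^\top Ez_t$ has period $h$. It also tends to zero, so $z_0^\top Ez_0=0$. As $z_0$ is arbitrary, $E=0$.

For $E\ne0$, the polynomial is therefore nonzero almost surely. By Fatou's lemma, the sets $\{(\Theta,E):\mathbb P(|\langle G^0,E\rangle|>2\kappa)>7/8\}$ are open. As $\kappa\downarrow0$, they increase to cover the compact set $\mathcal P\times\{\|E\|=1\}$. One of them covers it. ∎

**Lemma 2 (Block oracle).** *Suppose the disturbances have bounded conditional fourth moments. For suitable constants $g,b_0,\bar\nu$, the output (3) satisfies (6) on $\mathcal K_i$ at every level. Under (1), the output (7) satisfies (6) at level one.*

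*If $q\ge2$ and the conditional $q$-th moments are bounded, then given the starting state $s$, the pairs $z_t$ in the block and the final state $s^+$ satisfy*
$$\|z_t\|_q\lesssim x+\|s\|,\qquad \|s^+\|_q\le\tfrac12\|s\|+O(x).\tag{11}$$

*Proof.* Let $\bar\nu^2=1+\sup\langle G^0,M\rangle$, where the supremum is over plants, inputs and $M\in\bigcup_i\mathcal K_i$. It does not depend on $g$ or $b_0$. With time measured from the start of the block,
$$s_t=(A+BK_0)^ts+\sum_{k<t}(A+BK_0)^{t-1-k}(bBu_k+w_k).$$
The first two contributions are $O(b)$ throughout the block and $O(\rho^gb)$ at its end. The disturbance contribution has $L^q$ norm $O(1)$. These constants do not depend on $g$ or $b_0$, so (11) holds for large $g$.

Write $j=j_i$, and let $\mathbf e_j$ be the corresponding unit vector. The same formula shows that $z_t/b$ is close to $\zeta_t$ on $S$ and close to zero on $S'$, apart from the final term $\nu\mathbf e_j$. The errors do not depend on $\nu$ and have $L^4$ norm $O(\rho^g+1/b_0)$. This gives the first bound in (6).

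Now fix $g,b_0$ so large that, with probability at least $7/8$ and for all $\nu\in[0,\bar\nu]$,
$$\Big\|b^{-2}\sum_Sz_tz_t^\top-G^0\Big\|+\Big\|b^{-2}\sum_{S'}z_tz_t^\top-\nu^2\mathbf e_j\mathbf e_j^\top\Big\|\le\kappa\mu^2.\tag{12}$$

Put $G=D/b^2$ and $E=\hat M-M_i$. We may assume $E\ne0$. With probability at least $5/8$, (12) holds together with the events of Lemma 1 for $\hat M$ and for $E$. Work on this event.

We have $\hat M\succeq0$, $\hat M_{jj}=1$ and $1\le\|\hat M\|\le\mu^{-2}$. Hence $\langle G,\hat M\rangle>\kappa$ at $\nu=0$, and $\langle G,\hat M\rangle\le\kappa-1\le0$ at $\nu=\bar\nu$. A root therefore exists. Since $E_{jj}=0$, the term $\nu^2\mathbf e_j\mathbf e_j^\top$ is orthogonal to $E$, and
$$|\langle G,E\rangle|\ge\kappa\|E\|.$$

Whenever a root exists, the label has logit $-\lambda_ib^2\langle G,E\rangle$. Averaging over the label gives
$$\mathbb E[\langle\xi,E\rangle\mid\text{segments}]=\tfrac12\langle G,E\rangle\tanh\big(\tfrac12\lambda_ib^2\langle G,E\rangle\big)\ge0.$$
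Keep only the event above, and use $b\ge x$, $\lambda_i\ge\mu$ and $\tanh y\ge\frac12\min\{y,1\}$ for $y\ge0$. This proves the second bound in (6).

For (7), put $E=\hat\Theta-\Theta$. The noise is centered, so
$$\mathbb E\langle\xi,E\rangle=\mathbb E\Big\langle b^{-2}\sum_Sz_tz_t^\top,E^\top E\Big\rangle.$$
The integrand is nonnegative. By Lemma 1 and (12), it is at least $\kappa\|E^\top E\|\ge\kappa\|E\|^2/\sqrt d$ with probability at least $3/4$. The second moment of $\xi$ is bounded as before. ∎

### C.2 Estimation

**Lemma 3 (Staged search).** *Assume (6), $\epsilon\le\frac12$ and $1\le X\le\epsilon^{-1/2}$. Then $\mathbb P(\|\theta_L-\theta\|>y\epsilon)\lesssim y^{-3}$ for all $y>0$, and hence $\mathbb E\|\theta_L-\theta\|^2\lesssim\epsilon^2$. The sequence of levels is deterministic, and*
$$\#\{\text{calls}\}\lesssim\log^2(1/\epsilon)+\epsilon^{-2}X^{-4},\qquad \sum_{\text{calls}}x^q\lesssim\epsilon^{-2}X^{q-4}\quad(q=2\text{ or }q\ge4).$$

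*Proof.* Say that stage $\ell$ succeeds if $\|\theta_\ell-\theta\|\le r_\ell$. Suppose the previous stage succeeded. The projection set then contains $\theta$, and every iterate has $x_\ell^2\|e\|\le4r_0$. Thus (6) gives $\mathbb E\langle\xi,e\rangle\ge c_3x_\ell^2\|e\|^2$.

Let $\phi_k$ be the mean squared error before call $k$ of a run, given the history before that run. With $c'=c_1/(c_3^2x_\ell^4)$, nonexpansiveness of projection gives
$$\phi_{k+1}\le\Big(1-\frac2{k+1}\Big)\phi_k+\frac{c'}{(k+1)^2}.$$
Induction yields $\phi_k\le c'/k$ for $k\ge2$. By Markov's inequality and the choice of $k_\ell$, a run ends farther than $r_\ell/3$ from $\theta$ with conditional probability at most $1/256$.

Put $n_\ell=L-\ell+1$. The probability that at least half the runs do so is at most $2^{n_\ell}256^{-n_\ell/2}=8^{-n_\ell}$. Otherwise the selected ball has radius at most $2r_\ell/3$ and contains an accurate output, so the stage succeeds.

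If no stage fails, the final error is at most $r_0\epsilon$. If the first failure is at stage $\ell$, the projection radii bound it by $3r_{\ell-1}\le3r_0\epsilon2^{n_\ell}$. Summing the probabilities $8^{-n_\ell}$ proves the tail bound.

Stage $\ell$ makes $O(n_\ell4^\ell x_\ell^{-4})$ calls. Moreover,
$$4^\ell x_\ell^{-4}\le1+4^\ell X^{-4},\qquad 4^\ell x_\ell^{-2}\le2^\ell+4^\ell X^{-2},\qquad x_\ell^{q-4}\le X^{q-4}\quad(q\ge4).$$
Sum these bounds using $\sum_\ell n_\ell\le L^2$, $\sum_\ell n_\ell2^\ell\lesssim\epsilon^{-1}\le\epsilon^{-2}X^{-2}$ and $\sum_\ell n_\ell4^\ell\lesssim\epsilon^{-2}$. ∎

**Lemma 4 (Intensity).** *For a suitable constant $B_D$, every active epoch with $n\ge2$ has $\mathbb E(\hat\lambda_i-\lambda_i)^2\lesssim\epsilon_\tau^2$.*

*Proof.* Let $k_*=\lceil\epsilon_\tau^{-2}\rceil$. The compared pairs begin at $t_1=7\tau/4$, at least $\tau/4$ steps after the phase starts at $t_0$. Off $\mathcal B$, (10) bounds the sum of $\|s_t\|^2$ over these pairs by a constant times
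$$\rho^{\tau/2}\|s_{t_0}\|^2+W_{t_1}^2+\sum_{t=t_1}^{t_1+2hk_*-1}\|w_t\|^2.$$
The first two terms have bounded means by the stability argument in B.2, which does not use this lemma. Apply Markov's inequality to them and Chebyshev's inequality to the third. Since $\mathbb P(\mathcal B)\lesssim\tau^{-3/4}\lesssim1/k_*$, the sum is $O(k_*)$ except with probability $O(1/k_*)$. In that case at least half the pairs start in a ball of fixed radius.

Given such a start, $\|D_k\|\le B_D$ with probability at least $3/4$ when $B_D$ is large, because all gains are bounded.

Next condition on the history before the pair's last state $s$ is drawn. Then $y_k$ is a constant minus $s^\top P's$. The matrix $P'$ is one of two known matrices, according to whether the gain is $\hat K$ or $K_0$. Both dominate the state block of $\hat M_i$, so both have an eigenvalue at least $\mu^2/d$. Along a corresponding eigenvector, the set $\{|y_k|\le\kappa'\}$ has length $O(\sqrt{\kappa'})$, and the Gaussian density is bounded. A union bound gives $|y_k|>\kappa'$ with probability at least $3/4$ for a small constant $\kappa'$.

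Thus a pair that starts in the ball has both properties with conditional probability at least $1/2$. By Chebyshev's inequality for martingales, at least $k_*/8$ pairs have both, except with probability $O(1/k_*)$. On this event $\mathcal L''\gtrsim k_*$ on $[\mu,1/\mu]$, so
$$|\hat\lambda_i-\lambda_i|\lesssim|\mathcal L'(\lambda_i)|/k_*.$$
The score $\mathcal L'(\lambda_i)$ is a martingale with bounded increments plus a bias of size $O(k_*\|\hat M_i-M_i\|)$. Its second moment is $O(k_*+k_*^2\epsilon_\tau^2)$. On the exceptional event the estimation error is bounded, which completes the proof. ∎

### C.3 From Regret to Testing

**Lemma 5 (Regret controls deviations).** *Uniformly on the neighborhood in B.3, $\mathbb EV\lesssim1+\max\{\operatorname{Reg}_T,0\}$.*

*Proof.* We may assume the regret is finite. Put $\Sigma_t=\mathbb E\sum_{k<t}v_k^\top\Psi v_k$, and choose $\delta\in(0,1)$ with $\bar Q\succeq\delta P$. By (5), the expected cost at time $t$ is at least $\delta(\Sigma_t-\operatorname{Reg}_t)$. Hence
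$$\operatorname{Reg}_{t+1}\ge(1-\delta)\operatorname{Reg}_t+\delta\Sigma_t-J^\star.$$
Unrolling gives $\operatorname{Reg}_T\ge\delta\Sigma_{T-1}-J^\star/\delta$. Finally, $\Psi\succeq\mu I$. ∎

**Lemma 6 (Testing with random information).** *Consider instances in the neighborhood indexed by $\epsilon\in[0,\epsilon_1]$, where $\epsilon=0$ is the base instance and $\|K_\epsilon-K\|\gtrsim\epsilon$. Consider the observations received before $a_{T-2}$ is chosen. Suppose the conditional divergence of each, from the base law to law $\epsilon$, is at most $\epsilon^2$ times a predictable weight that does not depend on $\epsilon$. Let $\mathcal I$ be the sum of these weights.*

*If $\iota\ge1$ and $\mathbb P_0(\mathcal I\le\iota)\ge3/4$, then $\bar V\gtrsim T/\iota$ for all $T$ above a constant.*

*Proof.* Take $\epsilon^2=\min\{\epsilon_1^2,1/(8\iota)\}$. Let $V_0$ and $V_\epsilon$ be the deviations measured from $K$ and from $K_\epsilon$.

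For $t\ge1$, the component of $s_t$ along a top right singular vector of $K_\epsilon-K$ is conditionally Gaussian with unit variance. Its absolute value exceeds $1/2$ with probability at least $1/2$. By Chebyshev's inequality for martingales, for large $T$ and with probability at least $15/16$,
$$2V_0+2V_\epsilon\ge\sum_{t<T-1}\|(K_\epsilon-K)s_t\|^2\ge c\,\epsilon^2T.\tag{13}$$
Let $\mathcal E$ be the event that (13), $\mathcal I\le\iota$ and $V_0\le16\bar V$ all hold. Then $\mathbb P_0(\mathcal E)\ge5/8$.

Stop the experiment just before the accumulated weight would exceed $\iota$. By the chain rule, the stopped laws have divergence at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Stopping does not affect $\mathcal E$, so $\mathbb P_\epsilon(\mathcal E)\ge3/8$.

Markov's inequality gives $\mathbb P_\epsilon(V_\epsilon\le16\bar V)\ge15/16$. The two events intersect, and (13) gives $64\bar V\ge c\,\epsilon^2T$. ∎

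## D LABEL-NOISE EXTENSION

A supervisor may judge large segments less precisely. Fix a known $\beta\in[1,2]$, and replace the logit in (2) by $\langle D,C_i\rangle/\omega$, where
$$\omega=\Big(1+\sum_{t\in S\cup S'}\|z_t\|^2\Big)^{1-\beta/2}.$$
The case $\beta=2$ is (2).

**Proposition 1.** *Under this label law, Theorems 2 and 3 hold for $p\ge2+2\beta$, with BEAC adjusted as below. The exponents $\alpha$, $1-4/p$ and $1/3$ become, respectively,*
$$\frac{p-2\beta}{2p-2\beta-2},\qquad 1-\frac{2\beta}p,\qquad \frac1{1+\beta}.$$

In particular, with a known plant and enough comparisons, the rate is below $\sqrt T$ for every $\beta>1$.

*Proof.* On the event (12), $b^2/\omega\gtrsim x^\beta$. Lemma 2 therefore gives (6) with $x^\beta$ in place of $x^2$. Make the same replacement in Search, with $X^\beta\le1/\epsilon$. The proof of Lemma 3 then gives $O(\log^2(1/\epsilon)+\epsilon^{-2}X^{-2\beta})$ calls. It also gives $\sum x^q\lesssim\epsilon^{-2}X^{q-2\beta}$ for $q\in\{2,p\}$. For $q=2$, this uses $4^\ell x_\ell^{2-2\beta}\le2^{2\ell/\beta}+4^\ell X^{2-2\beta}$.

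Set $X_\tau=\min\{\epsilon_\tau^{-1/\beta},\mathcal R_\tau^{1/(p-2\beta)}\}$. The new $\alpha$ lies in $[1/(1+\beta),1/2]$, and (9) becomes
$$\epsilon_\tau^{-2}X_\tau^{p-2\beta}\le\tau,\qquad X_\tau^2\le\epsilon_\tau^{-2}X_\tau^{2-2\beta}=\max\big\{\epsilon_\tau^{-2/\beta},\ \tau\mathcal R_\tau^{1-1/\alpha}\big\}\le\mathcal R_\tau.$$
In the comparison count, $p/(p-4)$ becomes $p/(p-2\beta)\le3$. In the intensity estimator, replace $D_k$ by $D_k/\omega$. Lemma 4 still applies, because a pair that starts in a fixed ball has bounded energy, and hence bounded $D_k$ and $\omega$, with probability at least $3/4$. The rest of B.2 is unchanged.

For the lower bounds, $\omega^2\ge\|z_t\|^{4-2\beta}$ on each compared step. Hence $\mathcal I\lesssim\sum_{t\in\mathcal T}\|v_t\|^2\|z_t\|^{2\beta-2}$. The three bounds on $\mathcal I$ in parts (a) and (b) become
$$\bar V(\bar V+\log T)^{\beta-1},\qquad \bar V(T/\bar V)^{(2\beta-2)/(p-2)},\qquad m^{1-2\beta/p}T^{2\beta/p}.$$
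Lemma 6 gives the stated exponents. Parts (c) and (d) are unchanged. ∎
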